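\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}

\title{\bf An Elementary Route to Primal-Dual Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the variational sufficient condition for local optimality, Lipschitz
continuous dependence of a minimizer and its multiplier on parameters can be
tested by strict graphical derivatives or by coderivatives. Benko and
Rockafellar established this with the help of invariance of domain and the
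theories of prox-regularity, metric regularity and primal full stability.

A short proof of their whole theorem is given here that needs none of these.
It rests on one identity, obtained directly from the definitions: the strict
graphical derivative and the coderivative of a maximal monotone mapping have
the same value at the origin. The constraint qualification and the separate
prox-regularity assumption in the original statement are not required.
\end{abstract}

\section{Introduction}

The data of an optimization problem are seldom known exactly, so it matters
whether a small change in them causes only a proportionally small change in
the solution. Many numerical methods compute multipliers along with
minimizers, and the question then concerns the two together. In nonlinear
programming the familiar answer combines the strong second-order sufficient
condition with linear independence of the active constraint gradients. Benko
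and Rockafellar \cite{BR} found a counterpart for extended-real-valued
objectives. Our aim is to show how little is needed to prove their main
result.

Let $\phi$ be a closed proper function on $\R^n\times\R^m$, and consider the
problems
\[
   \text{minimize }\ \phi(x,u)-v\cdot x\ \text{ over } x\in\R^n
   \tag*{$\cP(v,u)$}
\]
for $(v,u)$ near $(0,0)$. With $\partial$ denoting limiting subgradients
\cite{VA}, the pairs that satisfy the first-order condition in $\cP(v,u)$ form
the set
\[
   \bar M(v,u)=\{(x,y)\mid (v,y)\in\partial\phi(x,u)\}.
\]
Fix $(\bar x,\bar y)\in\bar M(0,0)$, and for $\delta>0$ put
\begin{gather*}
  m_\delta(v,u)=\min_{|x-\bar x|\le\delta}\{\phi(x,u)-v\cdot x\},\qquad
  M_\delta(v,u)=\argmin_{|x-\bar x|\le\delta}\{\phi(x,u)-v\cdot x\},\\
  \bar M_\delta(v,u)=\{(x,y)\in\bar M(v,u)\mid
        x\in M_\delta(v,u),\ |y-\bar y|\le\delta\}.
\end{gather*}

\begin{definition}[primal-dual full stability \cite{BR}]\label{def:stab}
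The pair $(\bar x,\bar y)$ is fully stable if, for each sufficiently small
$\delta>0$, there is a neighborhood of $(0,0)$ on which $\bar M_\delta$ is
single-valued and both $\bar M_\delta$ and $m_\delta$ are Lipschitz
continuous.\footnote{The neighborhood in \cite[Definition 1.4]{BR} has to be
understood as depending on $\delta$: already for
$\phi=\frac12|x|^2+\frac12|u|^2$, the set $\bar M_\delta(v,u)$ is empty when
$|u|>\delta$. Also, membership in $\bar M_\delta(v,u)$ there entails
$v\in\partial_x\phi(x,u)$. This makes no difference, because the points $x$
concerned will be seen from \eqref{eq:minorant} to be local minimizers in
$\cP(v,u)$.}
\end{definition}

The hypothesis under which this property will be characterized comes from
Rockafellar's concept of variational convexity \cite{VarConv}. It involves the
functions $\phi_r(x,u)=\phi(x,u)+\frac r2|u|^2$, and we take it in the form
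used in \cite[(3.10) and Definition 3.3]{BR}.

\begin{definition}[variational sufficiency \cite{Decoupling,Hidden}]
\label{def:suff}
The variational sufficient condition holds at $\bar x$ for $\bar y$ if there
are $r>0$, open convex neighborhoods $\cW$ of $(\bar x,0)$ and $\cZ$ of
$(0,\bar y)$, and a closed proper convex function $\psi$ such that
\[
  \psi\le\phi_r\ \text{on }\cW,\qquad
  [\cW\times\cZ]\cap\gph\partial\psi=[\cW\times\cZ]\cap\gph\partial\phi_r,
\]
and $\psi(x,u)=\phi_r(x,u)$ whenever $(x,u,v,y)$ lies in this common piece of
graph. The strong variational sufficient condition asks in addition that
$\psi-\frac s2|\cdot|^2$ be convex on $\cW$ for some $s>0$.
\end{definition}

We regard $\psi$ as a convex function on the whole space. If it is given only
on $\cW$, set it equal to $\infty$ outside a small closed ball around
$(\bar x,0)$ and shrink $\cW$.

Here is the theorem. The strict graphical derivative $D_*$ and the
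coderivative $D^*$ are recalled in Section~2.

\begin{theorem}[{criteria for full stability \cite[Theorem 3.5]{BR}}]
\label{thm:main}
Under the variational sufficient condition at $\bar x$ for $\bar y$, the
following are equivalent:
\begin{itemize}
\item[\rm(a)] the pair $(\bar x,\bar y)$ is fully stable;
\item[\rm(b)] $(0,y')\in D_*[\partial\phi](\bar x,0\,|\,0,\bar y)(x',0)
               \implies (x',y')=(0,0)$;
\item[\rm(c)] $(0,y')\in D^*[\partial\phi](\bar x,0\,|\,0,\bar y)(x',0)
               \implies (x',y')=(0,0)$.
\end{itemize}
Under the strong variational sufficient condition, they are also equivalent to
each of
\begin{itemize}
\item[\rm(d)] $(0,y')\in D_*[\partial\phi](\bar x,0\,|\,0,\bar y)(0,0)
               \implies y'=0$;
\item[\rm(e)] $(0,y')\in D^*[\partial\phi](\bar x,0\,|\,0,\bar y)(0,0)
               \implies y'=0$.
\end{itemize}
\end{theorem}

Two further assumptions stand throughout \cite{BR}: a constraint qualification
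on horizon subgradients, and continuous prox-regularity of $\phi$ for every
multiplier at $\bar x$. Neither is used here.

The original proof draws on several substantial results. Condition (b) yields
a Lipschitz continuous localization of $\bar M$ through the manifold structure
of prox-regular subgradient graphs \cite{ProxReg} and Brouwer's invariance of
domain. The localization is tied to (a) by way of the theorem of Levy,
Poliquin and Rockafellar on primal full stability \cite{LPR}. Condition (c) is
reached through the Mordukhovich criterion \cite[9.40]{VA} and the equivalence
of metric regularity with strong metric regularity for monotone mappings
\cite[3G.5]{DR}. The reduction to (e) uses the positivity theorem for
coderivatives in \cite[Theorem 2.1]{Tilt}.

We retain two ideas from \cite{BR}: passing to a monotone mapping $T$ by means
of $\phi_r$, and reading off local optimality from the minorant $\psi$. After
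that, a single identity suffices,
\begin{equation}\label{eq:identity}
      D_*T(\bar p\,|\,\bar z)(0)=D^*T(\bar p\,|\,\bar z)(0).
\end{equation}
It shows that (b) and (c) test the same cone up to a reflection, and likewise
for (d) and (e). It also produces solutions to the perturbed problems, which
was the role of Brouwer's theorem.

The identity has precedents. It is a nonlinear version of the fact that a
monotone matrix has the same kernel as its transpose. For $T=\partial g$ with
$g$ convex and piecewise linear-quadratic, it appears in
\cite[Theorem 4.5]{BR}. The closest work is that of Gfrerer and Outrata, whose
\cite[Theorem 3.1]{GO2} gives the equivalence of (d) and (e) in composite
optimization. Their argument in effect establishes \eqref{eq:identity} for
$T=\partial g$ with any closed proper convex $g$. It goes through generalized
Jacobians of the proximal mapping, their symmetry, and the theory of subspace
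containing derivatives in \cite{GO1}. For primal-dual full stability they
appeal to results of \cite{BR}. The later paper of Benko and Rockafellar
\cite{BR2} relates strong variational sufficiency to stability of the primal
solution.

What is added here is a direct proof of \eqref{eq:identity}, with no Jacobians
or almost-everywhere differentiability, and the observation that all of
Theorem~\ref{thm:main} follows from it. Section~2 treats monotone mappings in
general, and Section~3 applies the outcome to optimization. Beyond basic
convex analysis, we rely only on the first-order condition for minimizing a
smooth function over a set and the rule for subgradients under the addition of
a smooth function.

\section{Derivatives and coderivatives of monotone mappings}

Let $T:\R^N\rightrightarrows\R^N$ have graph $G$, and let
$\bar g=(\bar p,\bar z)\in G$. A \emph{paratingent} vector to $G$ at $\bar g$
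is a limit of rescaled chords
\[
   t_k^{-1}(\tilde g_k-g_k),\qquad
   g_k,\tilde g_k\in G,\quad g_k,\tilde g_k\to\bar g,\quad t_k\searrow0.
\]
Its negative is paratingent too, as is seen by exchanging the endpoints. A
vector $\nu$ is a \emph{regular normal} to $G$ at $g\in G$ if
$\nu\cdot(\tilde g-g)\le o(|\tilde g-g|)$ for $\tilde g\in G$. The
\emph{normals} at $\bar g$ are the limits of regular normals at points
$g_k\to\bar g$. By definition,
\begin{align*}
  b\in D_*T(\bar p\,|\,\bar z)(a)&\iff
       (a,b)\text{ is paratingent to $G$ at $\bar g$},\\
  b\in D^*T(\bar p\,|\,\bar z)(a)&\iff
       (b,-a)\text{ is normal to $G$ at $\bar g$}.
\end{align*}
If a smooth function $f$ has a local minimum over $G$ at $g$, its first-order
expansion shows that $-\nabla f(g)$ is a regular normal there.

Throughout this section we suppose that
\begin{gather}
  (\tilde p-p)\cdot(\tilde z-z)\ge0
     \quad\text{for all }(p,z),(\tilde p,\tilde z)\in G,\label{eq:mono}\\
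  \{p+z\mid(p,z)\in G\}=\R^N.\label{eq:onto}
\end{gather}
These properties characterize maximal monotonicity by Minty's theorem
\cite[12.12]{VA}, but in our application they will be checked directly. They
imply that
\begin{equation}\label{eq:closed}
   G\text{ is closed and every set }T(p)\text{ is convex.}
\end{equation}
Indeed, a pair $(p,z)$ that satisfies the inequality in \eqref{eq:mono} for
all $(\tilde p,\tilde z)\in G$ must belong to $G$, since choosing
$\tilde p+\tilde z=p+z$ gives $-|\tilde p-p|^2\ge0$. Thus $G$ is described by
inequalities that are continuous in $(p,z)$ and affine in $z$.

\begin{theorem}[agreement at the origin]\label{thm:agree}
Under \eqref{eq:mono} and \eqref{eq:onto}, the identity \eqref{eq:identity}
holds at every $\bar g=(\bar p,\bar z)\in G$. In other words, $(0,e)$ is
paratingent to $G$ at $\bar g$ if and only if $(e,0)$ is normal to $G$ at
$\bar g$.
\end{theorem}

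\begin{proof}
Suppose $(0,e)$ is paratingent, so that $(0,-e)$ is as well. Then there are
$g_k\to\bar g$ in $G$ and $t_k\searrow0$ such that the closed sets
$G_k=t_k^{-1}(G-g_k)$ contain points $c_k\to(0,-e)$. Consider
\[
   f(a,b)=a\cdot b+\tfrac12|a|^2+\tfrac12|b+e|^2 .
\]
On $G_k$ we have $a\cdot b\ge0$ by \eqref{eq:mono}. Hence $f$ attains its
minimum over $G_k$ at some $(a_k,b_k)$, and
\[
   \tfrac12|a_k|^2+\tfrac12|b_k+e|^2\le f(a_k,b_k)\le f(c_k)\to f(0,-e)=0.
\]
Thus $(a_k,b_k)\to(0,-e)$. The vector $-\nabla f(a_k,b_k)$ is a regular normal
to $G_k$ at $(a_k,b_k)$, and therefore to $G$ at $g_k+t_k(a_k,b_k)$. These
points tend to $\bar g$, so the limit $-\nabla f(0,-e)=(e,0)$ is normal to $G$
at $\bar g$.

Conversely, let $\nu_k\to(e,0)$ be regular normals to $G$ at points
$g_k\to\bar g$. For each $k$ and each $t>0$, \eqref{eq:onto} provides a point
$g_k+t(a,b)\in G$ with $a+b=e$. Since $a\cdot b\ge0$ by \eqref{eq:mono}, we
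have $|(a,b)|\le|e|$ and $|a|^2\le e\cdot a$. Because $\nu_k$ is a regular
normal, we can choose $t=t_k<1/k$ so small that the corresponding pair
$(a_k,b_k)$ has $\nu_k\cdot(a_k,b_k)\le1/k$. Then
\[
   |a_k|^2\le(e,0)\cdot(a_k,b_k)\le\frac1k+|(e,0)-\nu_k|\,|e|\to0 .
\]
Hence $(a_k,b_k)\to(0,e)$, and this vector is paratingent.
\end{proof}

\begin{corollary}[single-valued Lipschitz continuity]\label{cor:lip}
Under \eqref{eq:mono} and \eqref{eq:onto}, if
$D_*T(\bar p\,|\,\bar z)(0)=\{0\}$, then $T$ is single-valued and Lipschitz
continuous on a neighborhood of $\bar p$.
\end{corollary}

\begin{proof}
There are $\rho>0$ and $\kappa\ge1$ such that any two points of the compact
set $C=\{(p,z)\in G\mid|p-\bar p|\le\rho,\ |z-\bar z|\le\rho\}$ satisfy
\begin{equation}\label{eq:chord}
    |\tilde z-z|\le\kappa|\tilde p-p| .
\end{equation}
Otherwise, take a violating chord for $\rho=1/k$ and $\kappa=k$, and divide it
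by $|\tilde z-z|$. A cluster point of these rescaled chords would be a
paratingent vector $(0,e)$ with $|e|=1$.

Given $p$ with $|p-\bar p|<\rho/(2\kappa)$, choose $(\hat p,\hat z)\in C$ to
minimize $\frac12|\hat p-p|^2$. Then
$|\hat p-\bar p|\le2|p-\bar p|<\rho/\kappa$, and so $|\hat z-\bar z|<\rho$ by
\eqref{eq:chord}. Thus $C$ coincides with $G$ near $(\hat p,\hat z)$, and
$(p-\hat p,0)$ is normal to $G$ there. By Theorem~\ref{thm:agree} and
\eqref{eq:chord},
\[
   p-\hat p\in D^*T(\hat p\,|\,\hat z)(0)=D_*T(\hat p\,|\,\hat z)(0)=\{0\}.
\]
Hence $\hat z\in T(p)$. By \eqref{eq:chord} it is an isolated point of this
convex set, so $T(p)=\{\hat z\}$. As $(p,\hat z)\in C$, Lipschitz continuity
follows from \eqref{eq:chord} as well.
\end{proof}

Some of these steps use known devices. Testing normals on graph points
furnished by \eqref{eq:onto} is in the spirit of \cite[Theorem 2.1]{Tilt}. The
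derivation of \eqref{eq:chord} is the one in \cite[9.54]{VA}, and the
nearest-point step is a simple case of the variational argument behind
coderivative criteria for openness.

\section{Consequences for stability in optimization}

We return to the problems $\cP(v,u)$, with $r$, $\psi$, $\cW$ and $\cZ$ as in
Definition~\ref{def:suff}. The mapping to which Section~2 will be applied is
the partial inverse of $\partial\psi$ in the sense of Spingarn
\cite{Spingarn},
\[
    T(v,u)=\{(x,y)\mid(v,y)\in\partial\psi(x,u)\}.
\]
Exchanging $x$ with $v$ affects neither the inner products in \eqref{eq:mono}
nor the sums in \eqref{eq:onto}, so it is enough to check these properties for
$\partial\psi$. The first comes from adding two subgradient inequalities. The
second holds because, for any $w$, the minimizer $(x,u)$ of
$\psi+\frac12|\cdot-w|^2$ has $w-(x,u)\in\partial\psi(x,u)$.

Choose $\eps>0$ so small that $(x,u)\in\cW$ and $(v,y+ru)\in\cZ$ for every
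point of
\[
   \Omega=\{(x,u,v,y)\mid
       |x-\bar x|<\eps,\ |u|<\eps,\ |v|<\eps,\ |y-\bar y|<\eps\}.
\]
Since $\partial\phi_r(x,u)=\partial\phi(x,u)+(0,ru)$ by \cite[8.8(c)]{VA}, we
have
\begin{equation}\label{eq:link}
   (v,y)\in\partial\phi(x,u)\iff(x,y+ru)\in T(v,u)
   \qquad\text{for }(x,u,v,y)\in\Omega .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that each of the conditions amounts to $K=\{0\}$, where
\[
   K=D_*T(0,0\,|\,\bar x,\bar y)(0,0)=D^*T(0,0\,|\,\bar x,\bar y)(0,0),
\]
the two sets being equal by Theorem~\ref{thm:agree}.

\medskip\noindent\emph{Conditions} (b) \emph{and} (c).
By \eqref{eq:link}, the invertible linear mapping $A(x,u,v,y)=(v,u,x,y+ru)$
carries $\gph\partial\phi$ near $(\bar x,0,0,\bar y)$ onto $\gph T$ near
$(0,0,\bar x,\bar y)$. Paratingent vectors therefore correspond under $A$, and
normals correspond in the opposite direction under its transpose $A^*$. From
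\[
   A(x',0,0,y')=(0,0,x',y'),\qquad A^*(-x',y',0,0)=(0,y',-x',0)
\]
we obtain
\begin{equation}\label{eq:cones}
\begin{aligned}
  (0,y')\in D_*[\partial\phi](\bar x,0\,|\,0,\bar y)(x',0)&\iff(x',y')\in K,\\
  (0,y')\in D^*[\partial\phi](\bar x,0\,|\,0,\bar y)(x',0)&\iff(-x',y')\in K.
\end{aligned}
\end{equation}
Thus (b) and (c) both say that $K=\{0\}$.

\medskip\noindent\emph{Conditions} (d) \emph{and} (e).
By \eqref{eq:cones}, both say that $K$ has no nonzero element of the form
$(0,y')$. When $\psi-\frac s2|\cdot|^2$ is convex on $\cW$, the chords of
$\gph T$ near $(0,0,\bar x,\bar y)$ satisfy
\[
   \Delta v\cdot\Delta x+\Delta u\cdot\Delta y\ge s|\Delta x|^2 .
\]
This inequality is preserved under rescaling and limits, so every
$(x',y')\in K$ has $0\ge s|x'|^2$, that is, $x'=0$. Under the strong
condition, then, (d) and (e) also say that $K=\{0\}$.

\medskip\noindent\emph{Condition} (a).
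If $(x,u,v,y)\in\Omega\cap\gph\partial\phi$, then
$(v,y+ru)\in\partial\psi(x,u)$ and $\psi(x,u)=\phi_r(x,u)$. Hence, for all
$(\tilde x,\tilde u)\in\cW$,
\begin{equation}\label{eq:minorant}
  \phi_r(\tilde x,\tilde u)\ge\psi(\tilde x,\tilde u)\ge
  \phi_r(x,u)+v\cdot(\tilde x-x)+(y+ru)\cdot(\tilde u-u).
\end{equation}
Taking $\tilde u=u$ shows that $x$ minimizes in $\cP(v,u)$ over the open
$\eps$-ball around $\bar x$. Consequently, for $0<\delta<\eps$ and
$|v|,|u|<\eps$,
\begin{equation}\label{eq:trunc}
  \bar M_\delta(v,u)=\{(x,y)\in\bar M(v,u)\mid
       |x-\bar x|\le\delta,\ |y-\bar y|\le\delta\}.
\end{equation}

If (a) holds, then by \eqref{eq:trunc} the chords of $\gph\partial\phi$ near
$(\bar x,0,0,\bar y)$ satisfy
$|(\Delta x,\Delta y)|\le\kappa|(\Delta v,\Delta u)|$ for some $\kappa$.
Rescaling and passing to the limit gives (b), so $K=\{0\}$.

Conversely, suppose $K=\{0\}$ and let $0<\delta<\eps$. By
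Corollary~\ref{cor:lip}, $T$ is single-valued and Lipschitz continuous near
$(0,0)$. On a small enough ball around $(0,0)$, the pair
\[
    (x(v,u),y(v,u))=T(v,u)-(0,ru)
\]
is therefore Lipschitz continuous, with $|x(v,u)-\bar x|<\delta$ and
$|y(v,u)-\bar y|<\delta$. By \eqref{eq:link} and \eqref{eq:trunc}, it is the
unique element of $\bar M_\delta(v,u)$. Finally, apply \eqref{eq:minorant} to
two such solutions, in both orders. The slopes $(v,y+ru)$ are bounded on
$\Omega$ by some $L$, so
\[
  |\phi_r(\tilde x,\tilde u)-\phi_r(x,u)|\le L\,|(\tilde x-x,\tilde u-u)|
  \qquad\text{for }x=x(v,u),\ \tilde x=x(\tilde v,\tilde u).
\]
It follows that $m_\delta(v,u)=\phi_r(x(v,u),u)-\frac r2|u|^2-v\cdot x(v,u)$
is Lipschitz continuous on the same ball. This gives (a).
\end{proof}

Full stability of the pair is accompanied in \cite{BR} by two more properties:
the absence of other nearby first-order pairs, and full stability of $\bar x$
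by itself. Both are at hand here.

\begin{corollary}[uniqueness of first-order pairs and minimizers]
Suppose the variational sufficient condition holds and $(\bar x,\bar y)$ is
fully stable. Then, for each small $\delta>0$, there is a neighborhood of
$(0,0)$ on which
\[
  \bar M_\delta(v,u)=\{(x,y)\in\bar M(v,u)\mid
       |x-\bar x|<\delta,\ |y-\bar y|<\delta\}
\]
and $M_\delta$ is single-valued and Lipschitz continuous.
\end{corollary}

\begin{proof}
The formula follows from \eqref{eq:trunc}, because the unique element $(x,y)$
of $\bar M_\delta(v,u)$ was seen to satisfy the strict inequalities. If
$\tilde x\in M_\delta(v,u)$, equality holds throughout \eqref{eq:minorant} with
$\tilde u=u$. The affine minorant of $\psi$ on its right side then touches
$\psi$ at $(\tilde x,u)$ as well, so $(\tilde x,y+ru)\in T(v,u)$. Since
$T(v,u)$ is a singleton, $\tilde x=x$.
\end{proof}

The argument depends on variational sufficiency for the monotonicity of $T$.
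It makes no claim about the results of \cite{BR} that are stated without that
hypothesis, such as Theorems 1.5 and 3.1 there, and it does not use them.

\begin{thebibliography}{99}

\bibitem{BR} M.~Benko and R.~T.~Rockafellar, ``Primal-dual stability in local
optimality,'' arXiv:2401.00601. Numbering refers to the version of
28 December 2023.

\bibitem{BR2} M.~Benko and R.~T.~Rockafellar, ``Variational sufficiency and
solution stability in optimization,'' arXiv:2602.18796 (2026).

\bibitem{DR} A.~L.~Dontchev and R.~T.~Rockafellar, \emph{Implicit Functions
and Solution Mappings}, second edition, Springer, 2014.

\bibitem{GO1} H.~Gfrerer and J.~V.~Outrata, ``On (local) analysis of
multifunctions via subspaces contained in graphs of generalized derivatives,''
\emph{J. Math. Anal. Appl.} \textbf{508} (2022); arXiv:2106.00519.

\bibitem{GO2} H.~Gfrerer and J.~V.~Outrata, ``Characterizations of the Aubin
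property of the KKT-mapping in composite optimization by SC derivatives and
quadratic bundles,'' arXiv:2602.05684 (2026).

\bibitem{LPR} A.~B.~Levy, R.~A.~Poliquin and R.~T.~Rockafellar, ``Stability of
locally optimal solutions,'' \emph{SIAM J. Optim.} \textbf{10} (2000),
580--604.

\bibitem{ProxReg} R.~A.~Poliquin and R.~T.~Rockafellar, ``Prox-regular
functions in variational analysis,'' \emph{Trans. Amer. Math. Soc.}
\textbf{348} (1996), 1805--1838.

\bibitem{Tilt} R.~A.~Poliquin and R.~T.~Rockafellar, ``Tilt stability of a
local minimum,'' \emph{SIAM J. Optim.} \textbf{8} (1998), 287--299.

\bibitem{VarConv} R.~T.~Rockafellar, ``Variational convexity and the local
monotonicity of subgradient mappings,'' \emph{Vietnam J. Math.} \textbf{47}
(2019), 547--561.

\bibitem{Decoupling} R.~T.~Rockafellar, ``Progressive decoupling of linkages
in optimization and variational inequalities with elicitable convexity or
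monotonicity,'' \emph{Set-Valued Var. Anal.} \textbf{27} (2019), 863--893.

\bibitem{Hidden} R.~T.~Rockafellar, ``Augmented Lagrangians and hidden
convexity in sufficient conditions for local optimality,''
\emph{Math. Program.} \textbf{198} (2023), 159--194.

\bibitem{VA} R.~T.~Rockafellar and R.~J-B~Wets, \emph{Variational Analysis},
Springer, 1998.

\bibitem{Spingarn} J.~E.~Spingarn, ``Partial inverse of a monotone operator,''
\emph{Appl. Math. Optim.} \textbf{10} (1983), 247--265.

\end{thebibliography}
\end{document}
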